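# Parameter estimation under small bounded measurement noise: a rate dichotomy and the optimal exponent for 1-dominant systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best achievable rate of parameter convergence is studied for smooth, linearly parameterized control-affine systems with $n$ states, $P$ unknown parameters, and arbitrary bounded noise in the state measurements. The model structure is exact, the input is chosen by the designer, and the state and the input must remain bounded.

A dichotomy is established for controllable systems that admit contracting trajectories. Where a rank condition holds, the worst-case error can be driven to zero exponentially, provided the noise and the initial uncertainty are small. If the condition fails throughout an open set of parameters, no deterministic estimator converges faster than $t^{-n}$ on that set.

When the rank condition holds and the system is also 1-dominant, as every scalar system is, the optimal exponent in the limit of small noise and uncertainty is $[P(1/\lambda_++1/\lambda_-)]^{-1}$. Here, $\lambda_+$ and $\lambda_-$ are the largest rates at which the system can be made to amplify and to contract state perturbations. A history stack purging algorithm approaches this exponent at any prescribed large time, and one quarter of it uniformly in time.

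## I. Introduction

Model-based controllers depend on accurate parameter estimates, and the data used to compute those estimates are corrupted by sensor noise. When the noise is only known to be bounded, it may be biased or correlated with the state, and it cannot be removed by averaging.

Concurrent learning (CL) uses a history stack of recorded data to obtain parameter convergence from a finite amount of excitation [1]. Kamalapurkar, Reish, Chowdhary, and Dixon [2] generate the required state-derivatives with an observer and purge the stack as better data arrive. They point out that noise corrupts both the derivative estimates and the recorded states, and they leave its analysis open. Integral CL [3] removes the need for derivatives, and the hybrid estimator in [4] is input-to-state stable with respect to measurement noise under persistent excitation. Bounds of this type leave a residual error that depends on the noise level. For stable linear models, such a residual is unavoidable [5].

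The residual is known to be absent in some special nonlinear problems. A beta-encoder combines an unstable scalar recursion with an imprecise comparator to achieve exponential accuracy [6], and its unknown multiplier can be recovered from its output bits [7], [8]. For chaotic maps, Hung [9] relates accurate parameter estimation to the failure of orbits at nearby parameters to shadow one another. These results do not determine how fast a given controlled system can be identified.

In this paper, that question is addressed for the class of systems in [2], with smooth dynamics and with the input treated as a design variable. For controllable systems that admit contracting trajectories, Theorem 1 shows that a rank condition separates exponential convergence from convergence no faster than $t^{-n}$. Theorem 2 bounds the exponent of every deterministic experiment, regardless of its memory or computation. Theorem 3 shows that the bound is sharp for 1-dominant systems that satisfy the hypotheses for exponential convergence. The positive results require small noise. They are local in the parameters, and Corollary 1 extends exponential convergence to compact parameter sets when a coarse estimate is available.

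The formula in Theorem 3 has a simple reading. An equation for the parameters with accuracy $e^{-\ell}$ costs $\ell/\lambda_-$ units of time to erase the unknown state and $\ell/\lambda_+$ units to read the result. There are $P$ such equations to collect, and no experiment can do better.

Several of the tools are borrowed. Reading a state from the feedback that stabilizes it is the principle behind [6]–[8], and the two-stack purging scheme is adapted from [2]. Regular periodic trajectories and volume estimates are standard in the theory of invariance entropy [10]. The update law is a Lyapunov–Perron iteration, and the treatment of matrix products is in the spirit of [11].

## II. System dynamics

The system and its measurement are
$$\dot x=f(x,u,\theta)\triangleq f_1(x)+g(x)u+Y(x)\theta,\qquad y=x+\nu,\qquad \|\nu(t)\|\le\delta,\tag{1}$$
where $x$, $u$, and $\theta$ belong to open sets $X\subset\mathbb R^n$, $U\subset\mathbb R^m$, and $\Theta\subset\mathbb R^P$. The functions $f_1$, $g$, and $Y$ are known and smooth. The symbols $C$ and $c$ denote positive constants that may change from line to line.

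### A. Experiments

An *experiment* consists of a noise bound $\delta>0$, nonempty open sets $X_0\subset X$ and $B\subset\Theta$, and a deterministic causal rule. The rule assigns a locally bounded measurable input $u$ and an estimate $\hat\theta(t)$ to every piecewise continuous signal $y$.

A *run* on $[0,T]$ is a solution of (1) with $x(0)\in X_0$ and $\theta\in B$, together with a signal $y$ that generates its input and satisfies $\|y-x\|\le\delta$. The experiment is *bounded* if one compact set $K\subset X\times U$ contains $(x(t),u(t))$ in all runs.

Let $\mathcal E(T)$ denote the supremum of $\|\theta-\hat\theta(T)\|$ over all runs on $[0,T]$. The *optimal exponent* at $\theta_0$ is
$$R^*(\theta_0)\triangleq\sup\ \limsup_{T\to\infty}\frac1T\log\frac1{\mathcal E(T)},$$
where the supremum is over all bounded experiments with $\theta_0\in B$.

In a bounded experiment, $\dot x$ is bounded. Hence, any run can be started or continued with $\|y-x\|\le\delta/2$ by letting $y$ be a sufficiently fast sample-and-hold of $x$. This fact is used in the lower bounds.

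### B. Expansion and contraction

For a fixed $\theta$, a *trajectory* $\gamma$ is a solution of (1) of finite duration $|\gamma|$ such that $(x,u)$ stays in a compact subset of $X\times U$. A *loop* at $x$ is a trajectory that begins and ends at $x$. A trajectory is *regular* if the linearization of (1) along it is controllable. Any trajectory that contains a regular one is regular.

**Assumption 1.** For the parameter under consideration, any state in $X$ can be joined to any other by a trajectory, and at least one trajectory is regular.

With $A\triangleq\partial f/\partial x$, perturbations $\xi$ of the state and $v$ of the parameter satisfy
$$\dot\xi=A\xi+Y(x)v,\qquad \dot v=0.\tag{2}$$
The transition matrix of (2) along $\gamma$ is denoted by
$$M_\gamma=\begin{bmatrix}\Phi_\gamma&\Psi_\gamma\\0&I\end{bmatrix}.$$
For a loop $b$, $\Pi_b$ denotes the spectral projection of $M_b$ for its eigenvalues of modulus greater than one. The expansion and contraction rates are
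$$\lambda_\pm(\theta)\triangleq\sup_K\ \limsup_{T\to\infty}\ \frac1T\sup_{\gamma\subset K,\ |\gamma|=T}\left(\pm\log\|\Phi_\gamma\|\right),$$
where $K$ ranges over compact subsets of $X\times U$. The convention $1/\infty=0$ is used. An equilibrium with a Hurwitz Jacobian gives $\lambda_->0$, and one with an eigenvalue in the open right half-plane gives $\lambda_+>0$.

Let $S(x,\theta)$ be the subspace of vectors $z=(\xi,v)$ that grow subexponentially. That is, for every compact $K$ and every $\epsilon>0$, $e^{-\epsilon|\gamma|}\|M_\gamma z\|$ is bounded over the trajectories in $K$ that start at $x$.

If $\gamma$ joins $x$ to $x'$, then $M_\gamma S(x,\theta)\subset S(x',\theta)$. Under Assumption 1, equality holds because a return trajectory exists. Hence,
$$\mathcal N(\theta)\triangleq\{v\mid(\xi,v)\in S(x,\theta)\text{ for some }\xi\}$$
does not depend on $x$. The condition $\mathcal N(\theta)=\{0\}$ is called the *rank condition*. Lemma 3 expresses it in terms of loops, and Section VI verifies it in examples.

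Following [12], the system is called *1-dominant* at $\theta$ if, for every compact $K\subset X\times U$, there exist $\kappa\ge0$ and a symmetric matrix $Q$ with one negative and $n-1$ positive eigenvalues such that
$$A^TQ+QA+2\kappa Q\prec0\quad\text{on }K.\tag{3}$$
Every scalar system is 1-dominant, with $Q=-1$ and $\kappa$ large.

## III. Parameter estimation from recorded inputs

Fix a nominal parameter $\theta_0$ and a state $x_0$, and let $\xi\triangleq x-x_0$, $\vartheta\triangleq\theta-\theta_0$, and $z\triangleq(\xi,\vartheta)$. All loops in this section are loops at $x_0$ for $\theta_0$.

A *design* consists of a loop $r$ with $\|\Phi_r\|<1$, loops $a_1,\dots,a_P$, and regular loops $b_1,\dots,b_P$. Write $M_j\triangleq M_{b_j}$ and $\Pi_j\triangleq\Pi_{b_j}$, and define
$$Z\triangleq\begin{bmatrix}(I-\Phi_r)^{-1}\Psi_r\\ I\end{bmatrix},\qquad J_j\triangleq M_{a_j}Z,\qquad \mathcal Y_j\triangleq\Pi_jJ_j.$$
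Note that $M_rZ=Z$. The design is *full rank* if $\mathcal A\triangleq\sum_j\mathcal Y_j^T\mathcal Y_j$ is invertible. Select constants $\|\Phi_r\|<\chi_-<1<\chi_+$ such that no $M_j$ has an eigenvalue with modulus in $(1,\chi_+]$.

Let $F_\gamma(z)$ denote the final value of $\xi$ when the input of the loop $\gamma$ is applied from $z$. Since $b_j$ is regular, a term $\psi_j(t)\eta$, with $\psi_j$ bounded and $\eta\in\mathbb R^n$, can be added to its input so that the resulting map $F_{b_j}(z,\eta)$ satisfies $\partial F_{b_j}/\partial\eta=I$ at the origin.

The $j$th *test*, with lengths $L$ and $N$, has three phases.

1. The input of $r$ is applied $L$ times.
2. The input of $a_j$ is applied once.
3. The input of $b_j$ is applied $N$ times. Cycle $k=0,\dots,N-1$ uses the correction $\eta^j_k=-\Phi_{b_j}(y-x_0)$, where $y$ is sampled at the start of that cycle.

Let $p(\vartheta)$ be the fixed point of $F_r(\cdot,\vartheta)$ near zero, so that $(p(\vartheta),\vartheta)=Z\vartheta+O(\|\vartheta\|^2)$. Define the known functions
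$$H_j(\vartheta)\triangleq\big(F_{a_j}(p(\vartheta),\vartheta),\vartheta\big)-J_j\vartheta,\qquad G_j(z,\eta)\triangleq\big(F_{b_j}(z,\eta),\vartheta\big)-M_jz.$$
Their derivatives with respect to $\vartheta$ and $z$, respectively, vanish at the origin. The values of $z$ at the cycle boundaries of the third phase satisfy
$$z^j_0=J_j\vartheta+H_j(\vartheta)+e^j,\qquad z^j_{k+1}=M_jz^j_k+G_j(z^j_k,\eta^j_k),\tag{4}$$
where $e^j$ is the transient left by the first phase. The noise enters (4) only through the corrections and this transient, and the corrections are known exactly.

The estimator solves the expanding part of (4) backward in time and the remaining part forward. Let $\operatorname{sat}$ denote projection onto the ball of radius $\rho$, where $\rho>0$ is selected in Lemma 1. Given current estimates $\hat\vartheta$ and $\hat z^j_k$, $0\le k<N$, set
$$h^j=H_j(\operatorname{sat}\hat\vartheta),\qquad\phi^j_k=G_j(\operatorname{sat}\hat z^j_k,\eta^j_k).$$
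The update law is
$$
\begin{aligned}
\hat\vartheta^+&=-\mathcal A^{-1}\sum_{j}\mathcal Y_j^T\Big(\Pi_jh^j+\sum_{i=0}^{N-1}M_j^{-1-i}\Pi_j\phi^j_i\Big),\\
\hat z^{j+}_k&=M_j^k(I-\Pi_j)(J_j\hat\vartheta^++h^j)+\sum_{i=0}^{k-1}M_j^{k-1-i}(I-\Pi_j)\phi^j_i-\sum_{i=k}^{N-1}M_j^{k-1-i}\Pi_j\phi^j_i .
\end{aligned}\tag{5}
$$

## IV. Algorithm to record the history stack

The history stack $\mathcal H$ holds the corrections from one *round* of $P$ tests. It holds no state measurements and no derivative estimates. The next round is recorded in an auxiliary stack $\mathcal G$. The accuracy of a round is limited by its lengths, so the dwell time between purges is increased according to a schedule of positive integers $(L_s,N_s)$.

**Algorithm 1: History stack purging with growing dwell time**

1. Set $\hat\theta\leftarrow\theta_0$.
2. For $s=1,2,\dots$:
   - Perform tests $1,\dots,P$ with lengths $(L_s,N_s)$, and store the corrections in $\mathcal G$.
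   - Set $\mathcal H\leftarrow\mathcal G$ and purge $\mathcal G$.
   - Starting from zero, iterate (5) $\lceil N_s\log_2\chi_+\rceil$ times with the data in $\mathcal H$.
   - Set $\hat\theta\leftarrow\theta_0+\hat\vartheta$.

To define the rule for every signal $y$, a correction with norm greater than $\rho$ is replaced by zero. This never happens under the hypotheses of Lemma 1. Computation time is not counted.

## V. Analysis

### A. Exponential or at most polynomial convergence

The analysis has three parts. Part 1 bounds the error after one round. Part 2 shows that subexponential growth in (2) is in fact polynomial and can be detected using loops. Part 3 combines these results.

#### Part 1: Accuracy of one round

**Lemma 1.** For a full rank design, there exist $\rho,\varepsilon,C>0$ with the following property. If $\delta\le\varepsilon$, $\|\theta-\theta_0\|<\varepsilon$, and $\|x(0)-x_0\|<\varepsilon$, then Algorithm 1 is a bounded experiment for every schedule, and the estimate produced by round $s$ satisfies
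$$\|\theta-\hat\theta\|\le C\big(\chi_-^{L_s}+\chi_+^{-N_s}\big).\tag{6}$$

*Proof.* The index $s$ is suppressed. Select $1<\chi_0<\chi_+<\chi_1$ such that, for all $k\ge0$,
$$\|M_j^k(I-\Pi_j)\|\le C\chi_0^k,\qquad\|M_j^{-k}\Pi_j\|\le C\chi_1^{-k}.$$
Give $w=(\vartheta,(z^j_k))$ the norm $\max\{\|\vartheta\|,\max_{j,k}\chi_+^{-k}\|z^j_k\|\}$, and give $((h^j),(\phi^j_k))$ the analogous norm.

Summing geometric series shows that (5), as a linear map of $(h,\phi)$, has norm at most a constant $C_0$ that is independent of $N$ and $\rho$. Select $\rho$ so that $H_j$ and $G_j(\cdot,\eta)$ have Lipschitz constants at most $1/(2C_0)$ on the ball of radius $\rho$ whenever $\|\eta\|\le\rho$. The complete update $\mathcal T$ is then a contraction with constant $1/2$.

To establish boundedness, suppose that a cycle of the third phase starts with $\|\xi\|\le\sqrt\varepsilon$. Its correction is $-\Phi_{b_j}(\xi+\nu)$. By Taylor's theorem, the cycle ends with
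$$\|\xi^+\|\le C(\|\nu\|+\|\vartheta\|)+C(\|\xi\|+\|\nu\|+\|\vartheta\|)^2\le C_1\varepsilon,$$
where $C_1\ge1$ is independent of small $\varepsilon$.

Near the origin, $F_r(\cdot,\vartheta)$ is a contraction with constant $\chi_-$. Hence, a test that starts with $\|\xi\|\le C_1\varepsilon$ keeps $\xi=O(\varepsilon)$ throughout its first two phases, and $\|e^j\|\le C\chi_-^L$. For small $\varepsilon$, the third phase therefore starts with $\|\xi\|\le\sqrt\varepsilon$.

By induction over cycles and tests, the state and the input stay within $O(\varepsilon)$ of the nominal loops. The experiment is thus bounded, and all $z^j_k$ and $\eta^j_k$ have norm at most $\rho$.

Let $w^*$ denote the true value of $w$. Solving (4) backward gives
$$\Pi_jz^j_k=M_j^{k-N}\Pi_jz^j_N-\sum_{i=k}^{N-1}M_j^{k-1-i}\Pi_jG_j(z^j_i,\eta^j_i).$$
Set $k=0$, substitute for $z_0^j$, multiply by $\mathcal Y_j^T$, and sum over $j$. This gives the first line of (5) for $w^*$, up to terms in $e^j$ and $M_j^{-N}\Pi_jz^j_N$. Solving for $(I-\Pi_j)z^j_k$ forward gives the second line, up to the same terms and $M_j^{k-N}\Pi_jz^j_N$.

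Since $\chi_+^{-k}\chi_1^{k-N}\le\chi_+^{-N}$,
$$\|w^*-\mathcal Tw^*\|\le C(\chi_-^L+\chi_+^{-N}).$$
After $i$ iterations from zero, the error is at most $2^{-i}\rho+2\|w^*-\mathcal Tw^*\|$, which proves (6). ∎

If a process disturbance of norm at most $\bar d\le\varepsilon$ is added to (1), then each equation in (4) changes by $O(\bar d)$. For small $\varepsilon$, the same proof gives (6) with an additional term $C\bar d$. The residual error is then set by the process disturbance and not by the sensor noise.

#### Part 2: Growth of the sensitivities

In this part, $\theta$ and $x_0$ are fixed and Assumption 1 holds.

**Lemma 2.** For every compact $K_x\subset X$, there exist regular trajectories $\alpha_x$ from $x_0$ to $x$ and $\beta_x$ from $x$ to $x_0$, for $x\in K_x$, that have uniformly bounded durations and lie in one compact set. In particular, their transition matrices and the inverses of those matrices are uniformly bounded.

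*Proof.* Any two states are joined by a regular trajectory, obtained by passing through the one in Assumption 1. By the implicit function theorem, its input can be perturbed to join any pair of nearby states. The perturbed trajectory is regular and depends smoothly on the pair. A finite subcover of $K_x$ completes the proof. ∎

**Lemma 3.** With $a$ and $b$ ranging over the regular loops at $x_0$,
$$S(x_0,\theta)=\bigcap_{a,b}\ker\Pi_bM_a.\tag{7}$$
Furthermore, for every compact $K$, there exists $C$ such that $\|M_\gamma z\|\le C(1+|\gamma|)^n\|z\|$ for all $z\in S(x_0,\theta)$ and all trajectories $\gamma$ in $K$ that start at $x_0$.

*Proof.* Let $S'$ denote the right-hand side of (7). If $\Pi_bM_az\ne0$, then $M_b^NM_az$ grows exponentially in $N$. Hence, $S(x_0,\theta)\subset S'$, and it suffices to prove the polynomial bound on $S'$.

The matrices of the regular loops form a semigroup, and each maps $S'$ onto itself. Taking $a=b$ shows that $S'\subset\ker\Pi_b$. Thus, every matrix in the semigroup has spectral radius at most one on $S'$.

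Complexify $S'$. The subspace of vectors with $v=0$ is invariant and has dimension at most $n$, and the semigroup acts as the identity on the quotient. Hence, in a suitable basis of $S'$, all the matrices are block upper triangular with at most $n+1$ diagonal blocks. The action on each block is either irreducible or the identity.

By Burnside's theorem [13], an irreducible semigroup of invertible complex $d\times d$ matrices spans all $d\times d$ matrices. For an irreducible block, select a basis $T_1,\dots,T_{d^2}$ from the corresponding semigroup. Every element $T$ satisfies $|\operatorname{tr}(TT_i)|\le d$, because $TT_i$ has spectral radius at most one. The trace pairing is nondegenerate, so the diagonal blocks are bounded uniformly over all regular loops.

Split $\gamma$ into $q\le1+|\gamma|$ pieces $\gamma_1,\dots,\gamma_q$ of duration at most one, with endpoints $x_0,\dots,x_q$. Let $\alpha_k$ and $\beta_k$ be the trajectories from Lemma 2 for $x_k$. The matrices $W_k\triangleq M_{\alpha_k}^{-1}M_{\gamma_k}M_{\alpha_{k-1}}$ are uniformly bounded, and for $k\le l$,
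$$W_l\cdots W_k=(M_{\beta_l}M_{\alpha_l})^{-1}\,(M_{\beta_l}M_{\gamma_l}\cdots M_{\gamma_k}M_{\alpha_{k-1}}).$$
Both expressions in parentheses are matrices of regular loops, and the first has a uniformly bounded inverse. Therefore, every such product preserves $S'$, is block upper triangular there, and has uniformly bounded diagonal blocks.

Write each $W_k$ as its block diagonal part plus its strictly upper triangular part, and expand $W_q\cdots W_1$. Terms with more than $n$ strictly triangular factors vanish. The remaining $O(q^n)$ terms are uniformly bounded. The result follows from $M_\gamma=M_{\alpha_q}W_q\cdots W_1M_{\alpha_0}^{-1}$, since $\alpha_0$ is a regular loop. ∎

#### Part 3: The dichotomy

**Theorem 1.**

(i) Suppose that Assumption 1 holds at $\theta_0$, $\lambda_-(\theta_0)>0$, and $\mathcal N(\theta_0)=\{0\}$. Then, for every $x_0\in X$, there is a bounded experiment with $x_0\in X_0$ and $\theta_0\in B$ such that $\mathcal E(t)\le Ce^{-ct}$ for all $t\ge0$.

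(ii) Suppose that Assumption 1 holds and $\mathcal N(\theta)\ne\{0\}$ for every $\theta$ in an open set $B$. Then every bounded experiment on $B$ satisfies $\mathcal E(t)\ge c(1+t)^{-n}$ for all $t\ge0$ and some $c>0$.

*Proof.* (i) Since $\lambda_->0$, some compact set contains trajectories with arbitrarily small $\|\Phi_\gamma\|$. Closing one of them using Lemma 2 gives a loop $r$ with $\|\Phi_r\|<1$.

If $\Pi_bM_aZv=0$ for all regular loops $a$ and $b$, then $v\in\mathcal N(\theta_0)$ by Lemma 3, so $v=0$. Hence, $P$ pairs $(a_j,b_j)$ can be selected to form a full rank design. Take $L_s=N_s=2^s$. Round $s$ ends by time $C2^s$, so (6) gives the claim.

(ii) Select $(x_0,\theta_0)\in X_0\times B$ at which $\dim S$ is smallest. By Lemma 3, finitely many pairs $(a_j,b_j)$ suffice in (7). Since these loops are regular, they extend to loops at $x$ for $\theta$ that depend smoothly on $(x,\theta)$ near $(x_0,\theta_0)$.

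Select $\chi>1$ below the moduli of all eigenvalues of the nominal matrices $M_{b_j}$ that lie outside the unit disc. The spectral projections $\tilde\Pi_j$ for eigenvalues of modulus greater than $\chi$ are smooth near $(x_0,\theta_0)$. Moreover,
$$S(x,\theta)\subset\bigcap_j\ker\tilde\Pi_jM_{a_j},$$
with equality at $(x_0,\theta_0)$. The dimension of the right-hand side cannot increase near that point, and the dimension of the left-hand side cannot decrease. Hence, equality holds nearby, and $S$ is a smooth distribution there.

Select a smooth section of $S$ whose parameter component is nonzero at $(x_0,\theta_0)$. On a short compact interval, its integral curve $s\mapsto(x^s,\theta^s)$ lies in $X_0\times B$, has tangent $z^s\in S(x^s,\theta^s)$, and satisfies $\|\theta^s-\theta^{s'}\|\ge c|s-s'|$.

Let $K$ be the compact set of the experiment, and let $K_1\subset X\times U$ be a compact neighborhood of $K$. For $i\in\mathbb N$, let $I_i$ be the set of $s$ such that
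$$\|M_\gamma z^s\|\le i(1+|\gamma|)^n$$
for all $\theta^s$-trajectories that start at $x^s$ and lie in a compact subset of the interior of $K_1$. Each $I_i$ is closed, because a violation persists under small changes in $s$. By Lemma 3, these sets cover the interval. By the Baire category theorem, some $I_i$ contains an interval $[s_0,s_1]$ with $s_0<s_1$.

Take a run on $[0,T]$ from $(x^{s_0},\theta^{s_0})$ with $\|y-x\|\le\delta/2$, and apply its input from $(x^s,\theta^s)$. Select $\delta'\in(0,\delta/2]$ so that the closed $\delta'$-neighborhood of $K$ lies in the interior of $K_1$.

As long as the solution stays within $\delta'$ of the original one, its derivative with respect to $s$ has norm at most $i(1+T)^n$. By continuation in $s$, it stays within $\delta'$ whenever
$$0\le s-s_0\le\min\{s_1-s_0,\ \delta'/(i(1+T)^n)\}.$$
All of these solutions are runs with the same $y$, and hence with the same estimate. Their parameters span a distance of at least $c(1+T)^{-n}$. ∎

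The local experiment can be initialized by a coarse estimate, such as the one obtained from finitely exciting data through integral CL.

**Corollary 1.** Let the hypotheses of Theorem 1(i) hold at every point of a compact set $\Theta_c$. Suppose that a bounded preliminary experiment ends at a fixed time $T_0$ with $x(T_0)$ in a fixed compact set $K_0\subset X$. Suppose also that it estimates $(x(T_0),\theta)$ with an error that tends to zero with $\delta$, uniformly over $\Theta_c$. Then, for all small $\delta$, it can be continued with bounded states and inputs so that $\|\theta-\hat\theta(t)\|\le Ce^{-ct}$ for every $\theta\in\Theta_c$.

*Proof.* For each $(x,\theta)\in K_0\times\Theta_c$, select an experiment from Theorem 1(i) at $\theta$ and an input that steers $x$ to its initial set. By continuity, the same input and experiment work on a neighborhood of $(x,\theta)$. Take a finite subcover. For small $\delta$, the Lebesgue number lemma shows that the coarse estimate identifies a member of the cover that contains the true pair. ∎

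### B. The optimal exponent

Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values, with $\sigma_2\triangleq0$ if $n=1$. For $Q$ as in (3), let $V(\xi)\triangleq\xi^TQ\xi$ and $\mathcal C\triangleq\{\xi\mid V(\xi)\le0\}$.

**Lemma 4.** Suppose that $\|A(t)\|\le\bar A$ and $A^TQ+QA+2\kappa Q\preceq-\epsilon_0I$ on $[0,\tau]$, where $\tau\ge1$ and $\epsilon_0>0$. Then the transition matrix $\Phi$ of $\dot\xi=A\xi$ satisfies
$$\Phi\mathcal C\subset\mathcal C,\qquad\sigma_2(\Phi)\le C,\qquad\|\Phi\xi\|\ge C^{-1}\|\Phi\|\,\|\xi\|\quad\forall\xi\in\mathcal C,$$
where $C$ depends only on $Q$, $\kappa$, $\epsilon_0$, and $\bar A$.

*Proof.* Let $\Lambda\triangleq e^{\kappa\tau}\Phi$. Along a solution,
$$\frac{d}{dt}V(e^{\kappa t}\xi(t))\le-\epsilon_0\|e^{\kappa t}\xi(t)\|^2.$$
Integrating, and using $\|\xi(t)\|\ge e^{-\bar A}\|\xi(0)\|$ on $[0,1]$, gives
$$V(\Lambda\xi)\le V(\xi)-c_1\|\xi\|^2\tag{8}$$
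for some $c_1>0$. Hence, $\mathcal C$ is invariant, and $\|\Lambda\xi\|\ge c\|\xi\|$ on $\mathcal C$.

Let $\mathcal P$ be the preimage under $\Lambda$ of the hyperplane spanned by the eigenvectors of $Q$ with positive eigenvalues. For $\zeta\in\mathcal P$, (8) gives $\|\Lambda\zeta\|\le C\|\zeta\|$ and $V(\zeta)\ge c_1\|\zeta\|^2$. The first inequality implies $\sigma_2(\Phi)\le\sigma_2(\Lambda)\le C$. The second shows that the unit vectors in $\mathcal C$ are uniformly separated from $\mathcal P$.

Given a unit vector $\xi\in\mathcal C$, every unit vector can therefore be written as $\alpha\xi+\zeta$, with $\zeta\in\mathcal P$ and $|\alpha|,\|\zeta\|\le C$. Hence, $\|\Lambda\|\le C\|\Lambda\xi\|+C\le C'\|\Lambda\xi\|$. ∎

The next theorem requires neither controllability nor the rank condition. The rates $\lambda_\pm$ are evaluated at $\theta_0$.

**Theorem 2.** Every system (1) satisfies $R^*(\theta_0)\le n\max\{\lambda_+,0\}/P$. If the system is 1-dominant at $\theta_0$, then
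$$R^*(\theta_0)\le\frac1{P\,(1/\lambda_++1/\lambda_-)},\tag{9}$$
where the right-hand side is defined to be zero if $\lambda_+\le0$ or $\lambda_-\le0$.

*Proof.* Consider a bounded experiment with compact set $K$, and let $K_1\subset X\times U$ be a compact neighborhood of $K$. Select positive $\mu_\pm$ that exceed the finite values of the limits defining $\lambda_\pm$ for $K_1$. For all large $\tau$, every $\theta_0$-trajectory of duration $\tau$ in $K_1$ satisfies
$$-\mu_-\tau\le\log\|\Phi_\gamma\|\le\mu_+\tau.\tag{10}$$
Fix such a $\tau\ge1$, and then take $\varrho>0$ small. Below, $C$ is independent of $\tau$ and $\varrho$. The constants $c$ and the terms $O_\tau(\cdot)$ may depend on $\tau$, and $c$ may also depend on $\varrho$. None of them depends on the block index $k$.

*Construction of the measurement.* Select $x_0\in X_0$ and a unit vector $\xi_0$. In the 1-dominant case, use the matrix $Q$ for $K_1$ and take $\xi_0\in\mathcal C$. Let
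$$\Omega_0\triangleq\{(s,\theta)\mid|s|\le\varrho/2,\ \|\theta-\theta_0\|\le\varrho^2\},$$
where $(s,\theta)$ represents the initial state $x_0+s\xi_0$ and the parameter $\theta$. A signal $y$ and nested compact sets $\Omega_k$ are constructed so that all elements of $\Omega_k$ generate runs with this signal before time $k\tau$, and their states at time $k\tau$ are within $\varrho$ of each other.

Given $\Omega_k$, select a reference element, and continue $y$ on $[k\tau,(k+1)\tau)$ within $\delta/2$ of its state. This determines the input on that interval. All elements of $\Omega_k$ stay within $O_\tau(\varrho)\le\delta/2$ of the reference, so they all remain runs.

Consider the $\theta_0$-trajectory with the same input that starts from the reference state at time $k\tau$. It lies in $K_1$. Denote its state transition matrix by $\Phi_k$.

By Taylor's theorem, the states at time $(k+1)\tau$ lie within $O_\tau(\varrho^2)\le\varrho$ of a translate of the image of the $\varrho$-ball under $\Phi_k$. They can thus be covered by at most $C\prod_i\max\{1,\sigma_i(\Phi_k)\}$ closed cubes of diameter $\varrho$. Let $\Omega_{k+1}$ be the part of $\Omega_k$ that lands in one such cube, with the cube selected to maximize the Lebesgue measure of that part. Then
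$$\operatorname{vol}\Omega_k\ge\operatorname{vol}\Omega_0\;C^{-k}\prod_{j<k}\prod_i\max\{1,\sigma_i(\Phi_j)\}^{-1}.\tag{11}$$

Let $B_k$ be the projection of $\Omega_k$ onto the parameter space. All of its elements produce the same estimate, so
$$\mathcal E(T)\ge c\,(\operatorname{vol}B_k)^{1/P},\qquad T\in[k\tau,(k+1)\tau).\tag{12}$$
Since $\operatorname{vol}\Omega_k\le\varrho\operatorname{vol}B_k$, (10)–(12) bound the exponent of the experiment by $(n\mu_++\tau^{-1}\log C)/P$. Letting $\tau\to\infty$ and then decreasing $\mu_+$ proves the first claim.

*The 1-dominant case.* Define the accumulated expansion and contraction by
$$I_\pm\triangleq\sum_{j<k}\max\{0,\pm\log\|\Phi_j\|\}.$$
By Lemma 4, $\sigma_2(\Phi_j)\le C$. Hence, (11) gives
$$\operatorname{vol}\Omega_k\ge cC^{-k}e^{-I_+},\qquad\operatorname{vol}B_k\ge cC^{-k}e^{-I_+}.\tag{13}$$

A second bound on $\operatorname{vol}B_k$ is obtained from the fibers of $\Omega_k$. Let $d(t)$ be the difference between the states of two elements $(s,\theta)$ and $(s',\theta)$ of $\Omega_k$. It satisfies $\dot d=\tilde A(t)d$, where $\tilde A$ is the average of $A$ over the segment joining the two states. For small $\varrho$, $\tilde A$ satisfies (3) with a margin that is independent of $\tau$ and $\varrho$.

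The transition matrix of $\tilde A$ on block $j$ differs from $\Phi_j$ by $O_\tau(\varrho)$. By (10), its norm is at least $\|\Phi_j\|/2$ for small $\varrho$. Since $d(0)\in\mathcal C$, repeated use of Lemma 4 yields
$$\varrho\ge\|d(k\tau)\|\ge C^{-k}e^{I_+-I_-}|s-s'|.$$
Thus, each fiber of $\Omega_k$ has measure at most $\varrho C^ke^{I_--I_+}$. Fubini's theorem and the first bound in (13) now give $\operatorname{vol}B_k\ge cC^{-k}e^{-I_-}$. Combining the two bounds on $B_k$,
$$\operatorname{vol}B_k\ge cC^{-k}e^{-\min\{I_+,I_-\}}.$$

Each block contributes to at most one of $I_+$ and $I_-$. Hence, (10) implies $I_+/\mu_++I_-/\mu_-\le k\tau$, and therefore
$$\min\{I_+,I_-\}\le\frac{k\tau}{1/\mu_++1/\mu_-}.$$
Substituting into (12), letting $\tau\to\infty$, and then decreasing $\mu_\pm$ proves (9). ∎

**Theorem 3.** Suppose that, at $\theta_0$, Assumption 1 holds, the system is 1-dominant, $\lambda_->0$, and $\mathcal N(\theta_0)=\{0\}$. Then $\lambda_+>0$ and
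$$R^*(\theta_0)=\frac1{P\,(1/\lambda_++1/\lambda_-)}.\tag{14}$$
Furthermore, for every $0<R<R^*(\theta_0)$ and every $x_0\in X$, there exist a design and constants $\varepsilon,C>0$ such that the following hold when $\delta\le\varepsilon$, $\|\theta-\theta_0\|<\varepsilon$, and $\|x(0)-x_0\|<\varepsilon$.

(a) For every $T$, some schedule in Algorithm 1 gives $\mathcal E(T)\le Ce^{-RT}$.

(b) A single schedule gives $\mathcal E(t)\le Ce^{-Rt/4}$ for all $t\ge0$.

*Proof.* If $\lambda_+\le0$, then every $\Pi_b$ is zero, and Lemma 3 contradicts the rank condition. The upper bound in (14) is Theorem 2. For the lower bound, fix $0<\mu_\pm<\lambda_\pm$.

*Selection of $r$ and $b$.* One compact set contains arbitrarily long trajectories that expand at a fixed rate above $\mu_+$, and others that contract at a fixed rate above $\mu_-$. Lemma 2 closes them into regular loops $b$ and $r$ within a fixed compact set. Closing changes the durations and the logarithms of the norms by bounded amounts.

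By Lemma 4, $\|\Phi_b^N\xi\|\ge(\|\Phi_b\|/C)^N\|\xi\|$ for $\xi\in\mathcal C$. Hence, the spectral radius of $\Phi_b$ is at least $\|\Phi_b\|/C$. Lemma 4 also bounds $\sigma_2(\Phi_b^N)$ uniformly in $N$, so $\Phi_b$ has at most one eigenvalue outside the unit disc. For sufficiently long loops, it is therefore admissible to take
$$\chi_+=e^{\mu_+|b|},\qquad\chi_-=e^{-\mu_-|r|}.$$

*The loop $b$ can be used in all $P$ tests.* Suppose that $\Pi_bM_aZv=0$ for every regular loop $a$. Let $S_v$ be the span of the vectors $M_aZv$, and let $D_v\triangleq\{\xi\mid(\xi,0)\in S_v\}$. The space $S_v$ is invariant under all regular loops and lies in $\ker\Pi_b$.

Let $b'$ be any regular loop, and select $Q$ for a compact set that contains $b$ and $b'$. A nonzero $\xi\in D_v\cap\mathcal C$ would satisfy $\|\Phi_b^N\xi\|\ge C^{-1}\|\Phi_b^N\|\|\xi\|$ by Lemma 4. It would then grow exponentially, contradicting $S_v\subset\ker\Pi_b$. Hence, $V$ is positive definite on $D_v$.

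By (3), $V(\Phi_{b'}\xi)\le V(\xi)$ on $D_v$. Thus, $M_{b'}$ has spectral radius at most one on $S_v$, since it acts as the identity on the quotient by $D_v\times\{0\}$. It follows that $\Pi_{b'}M_aZv=0$ for all regular $a$ and $b'$. Lemma 3 and the rank condition give $v=0$. Consequently, there is a full rank design with $b_1=\dots=b_P=b$.

*Selection of the schedule.* Given $\ell>0$, take
$$L=\lceil\ell/(\mu_-|r|)\rceil,\qquad N=\lceil\ell/(\mu_+|b|)\rceil.$$
By Lemma 1, the round produces an error of at most $Ce^{-\ell}$. Its duration is $\Gamma\ell+O(1)$, where $\Gamma\triangleq P(1/\mu_++1/\mu_-)$.

With $\ell_s=s!$, round $s$ ends at time $(\Gamma+o(1))\ell_s$, so $R^*(\theta_0)\ge1/\Gamma$. Letting $\mu_\pm\to\lambda_\pm$ proves (14).

Now select $\mu_\pm$ so that $R<1/\Gamma$. The constant schedule $\ell_s=T/\Gamma-O(1)$ proves (a). With $\ell_s=2^s$, the estimate from round $s$ is replaced by time $4\Gamma2^s+O(s)$, which proves (b). ∎

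## VI. Examples

The rank condition can be checked by differentiation. Fix $\theta$, and let $D(x)\triangleq\{\xi\mid(\xi,0)\in S(x,\theta)\}$.

**Lemma 5.** Let Assumption 1 hold. If a smooth vector field $w$ satisfies
$$\frac{\partial w}{\partial x}f=Aw+Yv\quad\text{on }X\times U,\tag{15}$$
then $v\in\mathcal N(\theta)$. The converse holds if $D=\{0\}$. The spaces $D(x)$ form a smooth distribution that is invariant along trajectories, and $D\ne\mathbb R^n$ if $\lambda_+>0$. If $X=\mathbb R^n$ and $g$ is constant, then $D$ and every solution $w$ of (15) are constant along the range of $g$.

*Proof.* If (15) holds, then $(w(x(t)),v)$ solves (2) and is bounded on compact sets, so $v\in\mathcal N(\theta)$.

The trajectories $\alpha_x$ in Lemma 2 can locally be chosen to depend smoothly on $x$. Hence, $S(x,\theta)=M_{\alpha_x}S(x_0,\theta)$ and $D(x)=\Phi_{\alpha_x}D(x_0)$ are smooth and invariant. If $D=\{0\}$ and $v\in\mathcal N(\theta)$, then a unique $w(x)$ satisfies $(w(x),v)\in S(x,\theta)$. It is smooth, and its invariance along trajectories gives (15). If $D=\mathbb R^n$, then Lemmas 2 and 3 give $\lambda_+\le0$.

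Finally, invariance implies $(\partial d/\partial x)f-Ad\in D$ for every smooth section $d$ of $D$. When $g$ is constant, $A$ does not depend on $u$. Subtracting this relation for two values of $u$, and doing the same in (15), proves the last claim. ∎

Equation (15) says that, to first order, the parameter change $v$ can be imitated by a miscalibration $w$ of the sensor. In the examples below, the state and input spaces are Euclidean. Assumption 1 holds because the configuration can be steered along any smooth curve and the linearizations at the equilibria are controllable.

### A. Scalar systems

For $\dot x=f_1(x)+Y(x)\theta+u$, the rates are $\lambda_\pm=\sup_x(\pm A(x))$. Suppose that $A$ takes both signs. By Lemma 5, the rank condition holds exactly when no $Y(x)v$ with $v\ne0$ is a constant multiple of $A(x)$. For example, $\dot x=\theta\sin x+u$ with $\theta\ne0$ has $R^*=|\theta|/2$.

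### B. Overdamped pendulum

Consider
$$\dot q=\omega,\qquad\dot\omega=-\theta_1\sin q-\theta_2\omega+u,$$
where $\theta_1,\theta_2>0$ and $\theta_2^2>4\theta_1$. Let $k_\pm\triangleq\theta_2^2/4\pm\theta_1>0$. The scaled variation $\zeta\triangleq e^{\theta_2t/2}\xi_1$ satisfies $\ddot\zeta=k(t)\zeta$ with $k(t)\in[k_-,k_+]$.

Since $\frac d{dt}(-\zeta\dot\zeta)=-\dot\zeta^2-k\zeta^2$, condition (3) holds with $\kappa=\theta_2/2$ and $V=-\xi_1(\xi_2+\kappa\xi_1)$. The interval $[\sqrt{k_-},\sqrt{k_+}]$ is invariant for $\dot\zeta/\zeta$, and its endpoints are attained at the equilibria $q=0$ and $q=\pi$. Lemma 4 then gives
$$\lambda_+=\sqrt{k_+}-\theta_2/2,\qquad\lambda_-=\theta_2/2-\sqrt{k_-}.$$

By Lemma 5, $D$ depends only on $q$. If $D$ is spanned by one vector $d(q)$, then $\omega d'-Ad\in D$ for all $\omega$. Hence, $D$ is constant and invariant under every $A(q)$. The only line invariant under $A(0)-A(\pi)$ is $\{\xi_1=0\}$, and this line is not invariant under $A(0)$. Thus, $D=\{0\}$.

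With $w=w(q)$, the first component of (15) gives $w_2=0$ and $w_1$ constant. The second gives
$$\theta_1w_1\cos q+v_1\sin q+v_2\omega=0,$$
so $v=0$. Hence, Theorem 3 applies. For instance, $(\theta_1,\theta_2)=(6,5)$ gives $\lambda_+=1$, $\lambda_-=2$, and $R^*=1/3$.

### C. Two-link manipulator

Consider the manipulator simulated in [2], with friction taken to oppose the motion. The first joint angle does not enter the dynamics and is omitted, so that joint is allowed to rotate freely. Let $q$ be the second joint angle, $\omega\in\mathbb R^2$ the joint velocities, and $p=\mathcal I(q)\omega$ the momenta, where
$$\mathcal I(q)=\begin{bmatrix}m_1+2m_3\cos q&m_2+m_3\cos q\\m_2+m_3\cos q&m_2\end{bmatrix}$$
and $(m_1,m_2,m_3)=(3.473,\,0.196,\,0.242)$. The dynamics are
$$\dot q=\omega_2,\qquad\dot p_1=u_1-\varphi_1(\omega_1),\qquad\dot p_2=u_2+\tfrac12\omega^T\mathcal I'(q)\omega-\varphi_2(\omega_2),$$
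where $\varphi_i(s)=\theta_is+\theta_{i+2}\tanh s$ and all four parameters are positive.

At the equilibria with $\omega=(\bar\omega,0)$ and $q\in\{0,\pi\}$, the variations $(\tilde q,\tilde\omega)$ satisfy
$$\dot{\tilde q}=\tilde\omega_2,\qquad\mathcal I\dot{\tilde\omega}=-\operatorname{diag}(\varphi_1'(\bar\omega),\varphi_2'(0))\tilde\omega-m_3\bar\omega^2\cos q\;\tilde q\,e_2.$$
Let $\bar\omega\ne0$. At $q=0$, the function $\tilde\omega^T\mathcal I\tilde\omega+m_3\bar\omega^2\tilde q^2$ and LaSalle's principle show that the Jacobian is Hurwitz. At $q=\pi$, the monic characteristic polynomial is negative at zero and hence has a positive root. Thus, $\lambda_\pm>0$.

By Lemma 5, $D$ depends only on $q$. At $q=0$, it is therefore invariant under the Jacobians for all $\bar\omega$. The functions $1$, $\bar\omega^2$, and $\varphi_1'(\bar\omega)$ are linearly independent, so $D$ is invariant under each of the maps that send $(\tilde q,\tilde\omega)$ to
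$$\tilde\omega_2\,(1,-\varphi_2'(0)\mathcal I^{-1}e_2),\qquad\tilde q\,(0,\mathcal I^{-1}e_2),\qquad\tilde\omega_1\,(0,\mathcal I^{-1}e_1).$$
All entries of $\mathcal I(0)^{-1}$ are nonzero. Hence, a nonzero $D$ contains a vector with $\tilde\omega_2\ne0$. Applying the three maps in order produces a basis of $\mathbb R^3$. Since $\lambda_+>0$ excludes $D=\mathbb R^3$, it follows that $D=\{0\}$.

Let $w=(w_q(q),w_p(q))$ solve (15). The corresponding velocity variation is $\tilde\omega=\mathcal I^{-1}(w_p-w_q\mathcal I'\omega)$, and the first component of (15) reads $w_q'\omega_2=\tilde\omega_2$. Comparing coefficients of $\omega_1$ gives
$$w_q\,m_3(m_1-2m_2)\sin q=0,$$
so $w_q\equiv0$ and $\tilde\omega_2=0$. The second component of (15) at $\omega=0$ gives $\tilde\omega_1=0$. Thus, $w=0$ and $Yv\equiv0$, which implies $v=0$.

By Theorem 1(i), all four friction parameters can locally be estimated with an exponentially decaying error under any sufficiently small bounded measurement noise.

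## VII. Concluding remarks

For controllable systems that admit contracting trajectories, a rank condition on the variational equation separates exponential parameter convergence under small bounded noise from convergence that is at most polynomial. When the condition holds and the system is 1-dominant, the optimal exponent is given by (14). Both the expansion and the contraction rate enter this exponent, since any experiment must erase the unknown state as well as amplify the effect of the parameters.

The results rely on a designed input and an exact model. The history stack grows linearly with the number of correct digits, and the admissible noise level in Theorem 3 may shrink as the exponent approaches its optimum.

The exact exponent for systems that are not 1-dominant is not determined here. Under the hypotheses of Theorem 3, the best exponent that holds uniformly in time is located only between $R^*/4$ and $R^*$. These questions, and the case of conservative systems, which have no contracting trajectories, remain open.
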